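# A Strongly Convergent Accelerated Algorithm for Least-Squares Solutions of Split Equality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study systems of split equality problems in real Hilbert spaces without assuming that they are consistent. We minimize the associated proximity function $U$ by an algorithm that needs no operator norm, no optimal value and no line search, and evaluates at most one gradient per iteration. If $U$ has a minimizer, the iterates converge strongly to the minimizer nearest to the starting point, and
$$U(x_n)-\min U\le \frac{LR^2}{\max\{n/5,\ n-1-11\log n\}^2}\qquad(n\ge1).$$
Here $R$ is the distance to that minimizer and $L$ is the squared norm of the operator defining the system. Otherwise the norms of the iterates tend to infinity. On possibly inconsistent systems of two equations, no method that moves in the span of its gradients can guarantee less than $LR^2/(n+3+\log(n+1))^2$ with $n$ gradients. For such methods, strong convergence and independence of the operator norms therefore cost only $O(\log n)$ extra iterations in the worst case.

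**Keywords** Hilbert space · Split equality problem · Least-squares solution · Strong convergence · Optimized gradient method

**Mathematics Subject Classification (2020)** 47J25 · 65K10 · 90C25 · 90C60

## 1 Introduction

Consider closed convex subsets $C$ and $Q$ of real Hilbert spaces, and bounded linear operators $A$ and $B$ from these spaces into a third one. The *split equality problem*, studied by Moudafi [16], asks for $v\in C$ and $w\in Q$ with $Av=Bw$. Tuyen [21] extended it to the following data.

(D1) $H_1,H_2,H$ are real Hilbert spaces, and $C_i\subseteq H_1$, $Q_i\subseteq H_2$ $(1\le i\le N)$ are nonempty, closed and convex.

(D2) $A_i:H_1\to H$ and $B_i:H_2\to H$ are bounded and linear.

(D3) $b_1,\dots,b_N\in H$.

The *system of split equality problems* (SSEP) is to find a point of
$$\Omega=\Big\{(v,w)\in\bigcap_{i=1}^N(C_i\times Q_i): A_iv-B_iw=b_i,\ 1\le i\le N\Big\}.$$
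It is usually studied under the further assumption

(D4) $\Omega\ne\emptyset$.

Ha and Tuyen [9] approached the SSEP by minimizing, over $x=(v,w)\in\mathbb H:=H_1\times H_2$, the function
$$U(x)=\frac12\sum_{i=1}^N\Big(\|v-P_{C_i}v\|^2+\|w-P_{Q_i}w\|^2+\|A_iv-B_iw-b_i\|^2\Big).$$
They used the iteration
$$x_{n+1}=x_n-\rho_n\frac{2U(x_n)}{\|\nabla U(x_n)\|^2+\zeta_n}\nabla U(x_n),\tag{1.1}$$
where $\rho_n\in[a,b]\subset(0,2)$ and $\{\zeta_n\}$ is positive and bounded. As in [14], the step size involves no operator norm. Under (D1)–(D4), the iterates converge weakly to a point of $\Omega$ [9, Theorem 3.1], and a viscosity modification converges strongly [9, Theorem 3.2]. An inertial approach appears in [19]. The two theorems of [9] give no rate, and both fail without (D4), even when $U$ has a minimizer (Example 5.1).

Rates are available from smooth convex minimization. Let $L$ be a Lipschitz constant of the gradient and $R$ the distance from the starting point to the minimizers. Nesterov's method [17] has error $O(LR^2/n^2)$. The optimized gradient method of Kim and Fessler [13] has error $LR^2/(n+O(\log n))^2$, and Drori [7] proved that its bound is the best possible. Versions that estimate $L$ are given in [15, 18]. The accelerated Polyak method of [6] does not need $L$, but uses the optimal value.

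Acceleration does not by itself give strong convergence. Bauschke and Tung [5, Remark 5.4] showed that Nesterov's method can fail to converge in norm on a sum of two squared distances. The usual remedy is a vanishing Tikhonov term. Strong convergence with the rate $O(n^{-p})$, $p<2$, was proved in [1, 12], and a partial result for $p=2$ in [3]. Very recently, Shehu [20] obtained strong convergence at the critical exponent for an inertial forward–backward method with a fixed step size; see also [22]. As far as we know, no strongly convergent method has been shown to keep the optimal constant, even when $L$ is known.

In this paper we assume only (D1)–(D3). We call the points of $S:=\operatorname{argmin}U$ *least-squares solutions*; under (D4), $S=\Omega$. We construct an algorithm, different from (1.1), that uses no operator norm and has the following properties when $S\neq\emptyset$.

- It converges strongly to $P_Sx_0$.
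- Its error is at most $LR^2/(n-O(\log n))^2$, uniformly over all problems.
- Its error is $o(n^{-2})$ on each fixed problem.

This strengthens the conclusion of [9, Theorem 3.1] under weaker assumptions. It does the same for [9, Theorem 3.2] with the constant contraction $h\equiv x_0$. Nonconstant contractions are not treated here.

The algorithm combines the potential function of the optimized gradient method (see [2, 13]) with Halpern's anchoring [11]. Anchoring lowers the coefficient of the potential and so weakens the error bound. On the other hand, slack in the potential inequality can be used to raise that coefficient, as in [8, 10, 23]. The new idea is to hold the slack in reserve and let it pay for the anchoring. We also anchor only when this does not decrease the slack, and the resulting monotonicity yields strong convergence.

Section 2 collects the auxiliary results, and Section 3 contains the algorithm and the main theorems. Section 4 gives corollaries for the residuals and for general smooth convex functions. Section 5 contains two examples, one of which gives the lower bound.

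## 2 Preliminaries

All inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and products of Hilbert spaces carry the sum inner product. Define $T:\mathbb H\to H_1^N\times H_2^N\times H^N$ and a closed convex set $K$ by
$$T(v,w)=\big((v)_{i=1}^N,(w)_{i=1}^N,(A_iv-B_iw)_{i=1}^N\big),\qquad K=\prod_{i=1}^NC_i\times\prod_{i=1}^NQ_i\times\{(b_i)_{i=1}^N\}.$$
Put $L=\|T\|^2$ and $r(x)=Tx-P_KTx$. Then $U=\frac12\|r\|^2$ is convex and differentiable, with $\nabla U=T^*r$ [4, Corollary 12.31]. In particular, $U$ is weakly lower semicontinuous, and $S$ is closed and convex. We write $U_*=\inf U$.

**Lemma 2.1** *Let $x,y\in\mathbb H$ and $g=\nabla U(y)$.*

(i) $U(x)\ge U(y)+\langle g,x-y\rangle+\frac1{2L}\|\nabla U(x)-g\|^2$.

(ii) *If $\gamma>0$ and $\gamma\|Tg\|^2\le\|g\|^2$, then $U(y-\gamma g)\le U(y)-\frac\gamma2\|g\|^2$.*

*Proof* Since $\langle r(y),P_KTx-P_KTy\rangle\le0$, we have $\langle r(y),r(x)-r(y)\rangle\ge\langle g,x-y\rangle$. Hence
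$$U(x)\ge U(y)+\langle g,x-y\rangle+\tfrac12\|r(x)-r(y)\|^2,$$
which implies (i). Since $P_KTy\in K$,
$$U(y-\gamma g)\le\tfrac12\|r(y)-\gamma Tg\|^2=U(y)-\gamma\|g\|^2+\tfrac{\gamma^2}2\|Tg\|^2,$$
which implies (ii). □

Fix $x_0\in\mathbb H$. A quadruple $(W,F,z,\sigma)$ with $W>0$, $F,\sigma\in\mathbb R$ and $z\in\mathbb H$ is called a *certificate* if
$$W\big(F-U(u)\big)+\tfrac12\|z-u\|^2+\sigma\le\tfrac12\|x_0-u\|^2\qquad\forall u\in\mathbb H.\tag{2.1}$$
We call $\sigma$ its *slack*.

**Lemma 2.2** *If $(W,F,z,\sigma)$ is a certificate and $\lambda>0$, then*
$$\Big(\lambda W,\ F,\ x_0+\lambda(z-x_0),\ \lambda\sigma+\tfrac{\lambda(1-\lambda)}2\|z-x_0\|^2\Big)$$
*is also a certificate.*

*Proof* With $d=z-x_0$, inequality (2.1) reads
$$W(F-U(u))-\langle d,u-x_0\rangle+\tfrac12\|d\|^2+\sigma\le0.$$
Multiply by $\lambda$ and use $\lambda\|d\|^2=\|\lambda d\|^2+\lambda(1-\lambda)\|d\|^2$. □

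The next lemma is the usual one-step estimate for the optimized gradient method, written with two step sizes.

**Lemma 2.3** *Let $(W,F,z,\sigma)$ be a certificate. Let $x\in\mathbb H$, $\kappa\ge0$ and $\gamma,a>0$, with $a^2=\kappa W+\gamma(W+a)$. Put $y=(Wx+az)/(W+a)$ and $g=\nabla U(y)$. If*
$$U(y)+\langle g,x-y\rangle+\tfrac\kappa2\|g\|^2\le F,$$
*then $\big(W+a,\ U(y)-\frac\gamma2\|g\|^2,\ z-ag,\ \sigma\big)$ is a certificate.*

*Proof* The hypothesis and the convexity of $U$ give, for every $u$,
$$\begin{aligned}
&(W+a)\big(U(y)-\tfrac\gamma2\|g\|^2-U(u)\big)-W\big(F-U(u)\big)\\
&\qquad\le\langle g,W(y-x)+a(y-u)\rangle-\tfrac12\big(\kappa W+\gamma(W+a)\big)\|g\|^2\\
&\qquad=a\langle g,z-u\rangle-\tfrac{a^2}2\|g\|^2=\tfrac12\|z-u\|^2-\tfrac12\|z-ag-u\|^2.
\end{aligned}$$
Adding this to (2.1) proves the lemma. □

**Lemma 2.4** *Let $\xi_j,\varepsilon_j\ge0$ and $\alpha_j\in[0,1]$ satisfy $\xi_{j+1}\le(1-\alpha_j)\xi_j+\varepsilon_j$. If $\sum\alpha_j=\infty$ and $\sum\varepsilon_j<\infty$, then $\xi_j\to0$.*

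*Proof* For $i<j$ we have $\xi_j\le\xi_i\prod_{l=i}^{j-1}(1-\alpha_l)+\sum_{l\ge i}\varepsilon_l$. Let $j\to\infty$ and then $i\to\infty$. □

## 3 Main Results

Throughout this section, only (D1)–(D3) are assumed. The algorithm stores the iterate $x_n$, a certificate $(W_n,F_n,z_n,\sigma_n)$ and three further numbers:

- $\tau_n$ is an upper estimate of $1/L$;
- $\kappa_n$ is the last accepted step size, or $0$ after a rejection;
- $\mu_n\ge1$ is a factor by which the slack allows $W_n$ to be enlarged.

Stored quantities that are not updated in an iteration keep their values.

**Algorithm 1**

**Step 1.** Take any $x_0\in\mathbb H$ and put $g_0=\nabla U(x_0)$. If $g_0=0$, stop. Otherwise set $t=\|g_0\|^2/\|Tg_0\|^2$ and
$$x_1=x_0-tg_0,\quad W_1=\tfrac t2,\quad F_1=U(x_0)-\tfrac t2\|g_0\|^2,\quad z_1=x_0-\tfrac t2g_0,\quad\sigma_1=\tfrac{t^2}8\|g_0\|^2.$$
Set $\tau_1=t$, $\kappa_1=0$, $\mu_1=1$ and $n=1$.

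**Step 2.** Compute
$$s_n=\sqrt{\frac{\mu_nW_n}{\tau_n}},\qquad\gamma_n=\tau_n\Big(\frac{s_n}{s_n+1}\Big)^2,\qquad\nu_n=\Big(1+\frac2{s_n}\Big)^2-1.$$
(*Activation.*) If $\mu_n=1$ and
$$\nu_n\big(\|z_n-x_0\|^2+\sigma_1\sqrt{s_n}\big)\le\sigma_n,\tag{3.1}$$
set $\mu_{n+1}=1+\nu_n$ and go to Step 5.

**Step 3.** Let $a_n$ be the positive root of $a^2=\kappa_nW_n+\gamma_n(W_n+a)$. Compute
$$\alpha_n=\frac{a_n}{W_n+a_n},\quad y_n=(1-\alpha_n)x_n+\alpha_nz_n,\quad g_n=\nabla U(y_n),\quad\tilde z_n=z_n-a_ng_n.$$
Test the inequalities
$$U(y_n)+\langle g_n,x_n-y_n\rangle+\tfrac{\kappa_n}2\|g_n\|^2\le F_n,\tag{3.2}$$
$$\gamma_n\|Tg_n\|^2\le\|g_n\|^2.\tag{3.3}$$

**Step 4.** Carry out the first case that applies.

(a) (*Rejection.*) If (3.2) or (3.3) fails, set $\tau_{n+1}=\gamma_n$ and $\kappa_{n+1}=0$.

(b) (*Release.*) If $(\mu_n-1)\|\tilde z_n-x_0\|^2>\sigma_n$, set
$$W_{n+1}=\mu_nW_n,\quad z_{n+1}=x_0+\mu_n(z_n-x_0),\quad\sigma_{n+1}=\sigma_n/2,\quad\mu_{n+1}=1.$$

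(c) (*Acceptance.*) Otherwise put $\bar\beta_n=(1-\mu_n^{-1/2})\alpha_n$. Let $\beta_n=\bar\beta_n$ if $(1-\bar\beta_n)\|\tilde z_n-x_0\|^2\ge2\sigma_n$, and $\beta_n=0$ if not. Set
$$x_{n+1}=y_n-\gamma_ng_n,\qquad F_{n+1}=U(y_n)-\tfrac{\gamma_n}2\|g_n\|^2,\qquad\kappa_{n+1}=\gamma_n,$$
$$W_{n+1}=(1-\beta_n)(W_n+a_n),\qquad z_{n+1}=\beta_nx_0+(1-\beta_n)\tilde z_n,$$
$$\sigma_{n+1}=\sigma_n+\tfrac{\beta_n}2\big((1-\beta_n)\|\tilde z_n-x_0\|^2-2\sigma_n\big).\tag{3.4}$$

**Step 5.** Increase $n$ by one and return to Step 2.

If $g_0=0$, then $x_0=P_Sx_0$ and there is nothing to prove. We therefore assume $g_0\ne0$. Then $Tg_0\ne0$, because $\|g_0\|^2=\langle r(x_0),Tg_0\rangle$. All the numbers $W_n,\tau_n,\sigma_n$ are positive, and $\sigma_n$ decreases only at a release. Since rejections and releases count as iterations, $x_n$ is obtained from at most $n$ gradients.

Put
$$m_n=\max\{n/5,\ n-1-11\log n\}.$$

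**Theorem 3.1** *Under* (D1)–(D3), *the sequence generated by Algorithm 1 satisfies*
$$U(x_n)-U(u)\le\frac{\|x_0-u\|^2}{2\mu_nW_n}\le\frac{L\|x_0-u\|^2}{m_n^2}\qquad\forall u\in\mathbb H,\ n\ge1.\tag{3.5}$$
*In particular, $U(x_n)\to U_*$.*

*Proof* We establish three claims. Write $\widehat W_n=W_n+a_n$.

**Claim 1** The sequences $\{W_n\}$ and $\{s_n\}$ are nondecreasing, $\{\tau_n\}$ is nonincreasing, and
$$s_n\ge\tfrac12,\qquad\tau_n/9\le\gamma_n\le\tau_n,\qquad\kappa_n\le\gamma_n.\tag{3.6}$$
The increment $s_{n+1}-s_n$ equals $2$ at an activation, $1$ at a rejection and $0$ at a release. At an acceptance,
$$s_{n+1}-s_n\ge\max\Big\{\sqrt{\frac{\kappa_n}{2\tau_n}},\ \frac12\sqrt{\frac{\gamma_n}{\tau_n}}\Big\}\ge\frac16.\tag{3.7}$$

The first three increments follow directly from the updates. At an acceptance, $\mu_n$ and $\tau_n$ are unchanged and
$$W_{n+1}\ge(1-\bar\beta_n)\widehat W_n=W_n+a_n/\sqrt{\mu_n}=:W_n'.$$
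This proves the monotonicity statements. Since $s_1=1/\sqrt2\ge\frac12$, it also proves the first two parts of (3.6).

Suppose that $\kappa_n>0$, and let $m$ be the last acceptance before $n$. No rejection has occurred since $m$, so
$$\kappa_n=\gamma_m,\qquad\tau_n=\tau_m,\qquad x_n=y_m-\kappa_ng_m,\qquad F_n=U(y_m)-\tfrac{\kappa_n}2\|g_m\|^2.\tag{3.8}$$
As $s_m\le s_n$, we obtain $\kappa_n\le\gamma_n$.

Finally, at an acceptance, $W_n'\le\widehat W_n$ gives
$$\sqrt{\tau_n}\,(s_{n+1}-s_n)\ge\sqrt{\mu_n}\big(\sqrt{W_n'}-\sqrt{W_n}\big)\ge\frac{a_n}{\sqrt{\widehat W_n}+\sqrt{W_n}}.$$
Since $\kappa_n\le\gamma_n$, the equation $a_n^2=\kappa_nW_n+\gamma_n\widehat W_n$ yields
$$a_n^2\ge\max\Big\{\frac{\kappa_n}2,\frac{\gamma_n}4\Big\}\Big(\sqrt{\widehat W_n}+\sqrt{W_n}\Big)^2.$$
This proves (3.7).

**Claim 2** For every $n\ge1$, the quadruple $(W_n,F_n,z_n,\sigma_n)$ is a certificate, and
$$U(x_n)\le F_n,\qquad(\mu_n-1)\|z_n-x_0\|^2\le\sigma_n,\qquad\tau_n\ge1/L.\tag{3.9}$$

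For $n=1$, (3.9) follows from Lemma 2.1 (ii), $\mu_1=1$ and $t\ge1/L$. By convexity,
$$W_1(F_1-U(u))+\tfrac12\|z_1-u\|^2-\tfrac12\|x_0-u\|^2\le-\tfrac{t^2}4\|g_0\|^2+\tfrac{t^2}8\|g_0\|^2=-\sigma_1.$$
Now assume the claim for $n$ and consider the four types of iteration.

*Activation.* Only $\mu_n$ changes, and (3.1) gives the middle inequality of (3.9).

*Rejection.* We must show that $\gamma_n>1/L$. Suppose instead that $\gamma_n\le1/L$. Then (3.3) holds. If $\kappa_n=0$, then (3.2) follows from convexity and $U(x_n)\le F_n$. If $\kappa_n>0$, then $\kappa_n\le1/L$, and Lemma 2.1 (i) and (3.8) give
$$\begin{aligned}
F_n&\ge U(y_n)+\langle g_n,y_m-y_n\rangle+\tfrac{\kappa_n}2\|g_m-g_n\|^2-\tfrac{\kappa_n}2\|g_m\|^2\\
&=U(y_n)+\langle g_n,x_n-y_n\rangle+\tfrac{\kappa_n}2\|g_n\|^2.
\end{aligned}$$
Thus both tests hold, a contradiction.

*Release.* Apply Lemma 2.2 with $\lambda=\mu_n$. By (3.9), the resulting slack is
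$$\mu_n\Big(\sigma_n-\frac{\mu_n-1}2\|z_n-x_0\|^2\Big)\ge\frac{\sigma_n}2.\tag{3.10}$$
A certificate remains one when its slack is lowered, and $\mu_{n+1}=1$. So the claim holds for $n+1$.

*Acceptance.* By (3.3) and Lemma 2.1 (ii), $U(x_{n+1})\le F_{n+1}$. By (3.2) and Lemma 2.3, $(\widehat W_n,F_{n+1},\tilde z_n,\sigma_n)$ is a certificate. Lemma 2.2 with $\lambda=1-\beta_n$ turns it into $(W_{n+1},F_{n+1},z_{n+1},\sigma_{n+1})$. Since case (b) did not apply,
$$(\mu_{n+1}-1)\|z_{n+1}-x_0\|^2\le(\mu_n-1)\|\tilde z_n-x_0\|^2\le\sigma_n\le\sigma_{n+1}.$$

**Claim 3** We have $\sqrt2\,s_n\ge m_n$ for every $n\ge1$.

A release requires $\mu_k>1$ and resets this factor to $1$. Each release can therefore be paired with its own earlier activation, and the pair raises $s_k$ by $2$. Every other iteration raises $s_k$ by at least $1/6$. Hence $s_n\ge n/6$, and $\sqrt2s_n\ge n/5$.

For the second bound, put $c=1/\sqrt2$. By (3.7) and (3.8), an acceptance $k$ raises $s_k$ by at least
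$$c-\frac c{s_m+1}\quad\text{if }\kappa_k>0,\qquad\qquad\frac12-\frac1{2(s_k+1)}\quad\text{if }\kappa_k=0,\tag{3.11}$$
where $m$ is the preceding acceptance.

First ignore the negative terms in (3.11). Keep the pairs above, which contribute $2\ge2c$ each. Pair every acceptance with $\kappa_k=0$, except the first acceptance, with a rejection that occurred after the preceding acceptance. Such a pair contributes $\frac32\ge2c$. Every unpaired iteration contributes at least $c$, except the first acceptance, which contributes $\frac12$. The iterations $1,\dots,n-1$ thus contribute at least $c(n-1)-(c-\frac12)$.

Now consider the negative terms. Each acceptance $k$ accounts for at most $(c+\frac12)/(s_k+1)$ of their total size. At the $j$-th acceptance we have $s_k\ge\frac12+\frac{j-1}6$, that is, $s_k+1\ge(j+8)/6$. The total is therefore at most
$$\Big(c+\frac12\Big)\sum_{j=1}^{n-1}\frac6{j+8}\le6\Big(c+\frac12\Big)\log n.$$
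Since $s_1\ge\frac12>c-\frac12$, we obtain
$$\sqrt2\,s_n\ge n-1-(6+3\sqrt2)\log n\ge n-1-11\log n.$$

To finish, apply Lemma 2.2 with $\lambda=\mu_n$ to the certificate of Claim 2. The resulting slack is positive by (3.10), so
$$\mu_nW_n\big(U(x_n)-U(u)\big)\le\tfrac12\|x_0-u\|^2.$$
Moreover, $2\mu_nW_n=2\tau_ns_n^2\ge m_n^2/L$. This proves (3.5). Letting $n\to\infty$ and then taking the infimum over $u$ gives $U(x_n)\to U_*$. □

We now show that the same sequence converges in norm whenever a least-squares solution exists.

**Theorem 3.2** *Assume* (D1)–(D3), *and let $\{x_n\}$ be generated by Algorithm 1.*

(i) *If $S\ne\emptyset$, then $x_n$ converges strongly to $p_*=P_Sx_0$. Moreover, $n^2(U(x_n)-U_*)\to0$ and $\sqrt{2\sigma_n}\to\|x_0-p_*\|$.*

(ii) *If $S=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof* By Theorem 3.1 and weak lower semicontinuity, every weak cluster point of $\{x_n\}$ lies in $S$. If $S=\emptyset$, there is consequently no bounded subsequence, which proves (ii).

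For (i), put $R=\|x_0-p_*\|$. Taking $u=p_*$ in (2.1) gives
$$W_n\big(U(x_n)-U_*\big)+\tfrac12\|z_n-p_*\|^2+\sigma_n\le\tfrac12R^2.\tag{3.12}$$
Hence $\|z_n-x_0\|\le2R$. Whenever (3.2) and (3.3) hold, Lemmas 2.3 and 2.1 (ii) give $\|\tilde z_n-x_0\|\le2R$ in the same way.

**Claim 1** There are $n_0$ and $\mu>1$ such that $\mu_n=\mu$ for all $n\ge n_0$.

Suppose that an activation occurs at an iteration $k$ with $\sigma_1\sqrt{s_k}\ge4R^2$. Until the next release we have $\mu_n-1=\nu_k$ and $\sigma_n\ge\sigma_k$. At any such iteration where both tests hold, (3.1) gives
$$(\mu_n-1)\|\tilde z_n-x_0\|^2\le4R^2\nu_k\le\nu_k\sigma_1\sqrt{s_k}\le\sigma_k\le\sigma_n.$$
So no further release occurs, and hence no further activation. Since $s_n\to\infty$, there are only finitely many activations and releases. Thus $\mu_n$ is eventually constant, and $\sigma_n$ is eventually nondecreasing.

If this constant were $1$, then (3.1) would fail for all large $n$. But its left side is at most $\nu_n(4R^2+\sigma_1\sqrt{s_n})$, which tends to $0$, while $\sigma_n$ stays bounded away from $0$. This contradiction proves the claim.

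From $n_0$ on, every iteration is an acceptance or a rejection. Let $J$ be the set of acceptances $n\ge n_0$. By (3.12), $\sigma_n$ is eventually nondecreasing with a limit $\sigma_\infty\le R^2/2$.

**Claim 2** We have $\sum_{n\in J}\alpha_n=\infty$ and $\alpha_n\to0$ along $J$. If $m<n$ are consecutive, sufficiently large elements of $J$, then $\alpha_n\le6\alpha_m$.

We know that $W_n\ge s_n^2/(\mu L)\to\infty$. For $n\ge n_0$, the weight $W_n$ changes only when $n\in J$, and then $W_{n+1}\le W_n/(1-\alpha_n)$. Hence $\prod_{n\in J}(1-\alpha_n)=0$, so $\sum_{n\in J}\alpha_n=\infty$.

By (3.6), $\gamma_n\widehat W_n\le a_n^2\le2\gamma_n\widehat W_n$. Since $\widehat W_n=W_n/(1-\alpha_n)$, it follows that
$$\frac{(1-\alpha_n)\tau_n}{9W_n}\le\alpha_n^2\le\frac{2\tau_n}{W_n}.$$
The ratio $\tau_n/W_n$ is nonincreasing and tends to $0$. Thus $\alpha_n\to0$. Once $\alpha_m\le\frac12$, we also get $\alpha_n^2\le2\tau_m/W_m\le36\alpha_m^2$.

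**Claim 3** We have $\limsup_{n\to\infty}\|x_n-x_0\|\le\sqrt{2\sigma_\infty}$.

Fix $\rho>\sqrt{2\sigma_\infty}$. Put $\varepsilon=(\rho^2-2\sigma_\infty)/2$ and, for $n\in J$,
$$d_n=\max\{\|\tilde z_n-x_0\|-\rho,\,0\}\le2R.$$
Since $\bar\beta_n\to0$, every large $n\in J$ with $d_n>0$ satisfies
$$(1-\bar\beta_n)\|\tilde z_n-x_0\|^2-2\sigma_n\ge\varepsilon.$$
For such $n$ we have $\beta_n=\bar\beta_n$, and (3.4) gives
$$\sigma_{n+1}-\sigma_n\ge\tfrac\varepsilon2(1-\mu^{-1/2})\alpha_n.$$
As $\{\sigma_n\}$ is eventually nondecreasing and bounded, we conclude that
$$\sum_{n\in J}\alpha_nd_n<\infty.\tag{3.13}$$

Let $m<n$ be consecutive, sufficiently large elements of $J$. Then
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nq_n,\qquad q_n=z_n-\frac{\gamma_n}{\alpha_n}g_n.$$
Because $\gamma_n/\alpha_n=\gamma_n\widehat W_n/a_n\le a_n$, the point $q_n$ lies on the segment joining $z_n$ and $\tilde z_n$. Also, $z_n=z_{m+1}$ lies on the segment joining $x_0$ and $\tilde z_m$. Hence $\|q_n-x_0\|\le\rho+d_n+d_m$.

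Put $\xi_n=\max\{\|x_n-x_0\|-\rho,\,0\}$. By Claim 2,
$$\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_nd_n+6\alpha_md_m.$$
The iterate does not move at a rejection. Lemma 2.4, applied along $J$ together with (3.13), therefore gives $\xi_n\to0$. Since $\rho>\sqrt{2\sigma_\infty}$ was arbitrary, the claim follows.

**Claim 4** The assertions in (i) hold.

By Claim 3, $\{x_n\}$ is bounded. Every weak cluster point $q$ belongs to $S$, so
$$R\le\|q-x_0\|\le\sqrt{2\sigma_\infty}\le R.$$
Thus $\sigma_\infty=R^2/2$ and, by uniqueness of the nearest point, $q=p_*$. Hence $x_n\rightharpoonup p_*$ and $\limsup\|x_n-x_0\|\le\|p_*-x_0\|$, which imply $x_n\to p_*$.

Finally, (3.12) gives $W_n(U(x_n)-U_*)\le\frac12R^2-\sigma_n\to0$, while $W_n\ge n^2/(36\mu L)$ for $n\ge n_0$. Therefore $n^2(U(x_n)-U_*)\to0$. □

**Remark 3.1** Apart from $x_0$, Algorithm 1 has no parameter to choose. An iteration uses each projection $P_{C_i}$, $P_{Q_i}$ at most once. The vectors $Tx_n$ and $Tz_n$ can be updated linearly from $Tx_0$ and $Tg_n$, so an iteration also needs at most one application of $T$ and one of $T^*$. The coefficient $1/(2\mu_nW_n)$ in (3.5) is computed during the run and does not involve $L$.

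## 4 Corollaries

Let $r_*$ be the element of least norm in the closure of the convex set $T(\mathbb H)-K$, so that $U_*=\frac12\|r_*\|^2$. Since $r(x)\in T(\mathbb H)-K$, we have $\langle r_*,r(x)-r_*\rangle\ge0$. Consequently,
$$\|r(x)-r_*\|^2\le2\big(U(x)-U_*\big)\qquad\forall x\in\mathbb H.$$
Combining this with Theorems 3.1 and 3.2 gives the following result.

**Corollary 4.1** *Under* (D1)–(D3), *the residuals of Algorithm 1 satisfy $r(x_n)\to r_*$ strongly. If $S\neq\emptyset$, then*
$$\|r(x_n)-r_*\|\le\frac{\sqrt2\,\|T\|\operatorname{dist}(x_0,S)}{m_n}\qquad\text{and}\qquad\|r(x_n)-r_*\|=o(1/n).$$
*If* (D4) *holds, then $x_n=(v_n,w_n)$ converges strongly to $P_\Omega x_0$. In that case $\operatorname{dist}(v_n,C_i)$, $\operatorname{dist}(w_n,Q_i)$ and $\|A_iv_n-B_iw_n-b_i\|$ are all $o(1/n)$.*

The choice $H=H_2$, $B_i=I$, $b_i=0$ covers the systems of split feasibility problems in [9, Section 4]. The method also applies outside the split setting.

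**Corollary 4.2** *Let $U$ be any convex function on a real Hilbert space that is bounded below and has an $L$-Lipschitz gradient. Let $S=\operatorname{argmin}U$ and $\nabla U(x_0)\ne0$.*

(i) *If $L$ is known, run Algorithm 1 with $t=\tau_n=\gamma_n=\kappa_n=1/L$ and omit the tests* (3.2) *and* (3.3). *Then Theorem 3.2 holds, and*
$$U(x_n)-U(u)\le\frac{L\|x_0-u\|^2}{n^2}\qquad\text{for all }u\text{ and all }n\ge1.$$

(ii) *If $L$ is unknown, replace* (3.3) *by the test $U(y_n-\gamma_ng_n)\le U(y_n)-\frac{\gamma_n}2\|g_n\|^2$. In Step 1, choose $t$ so that the same test at $x_0$ holds for the step $t$ and fails for $2t$, and set $\tau_1=2t$. Then Theorems 3.1 and 3.2 hold.*

*Proof* Lemma 2.1 (i) holds for every such function [4, Theorem 18.15], and so does the inequality $U(y-\gamma\nabla U(y))\le U(y)-\frac\gamma2\|\nabla U(y)\|^2$ for $0<\gamma\le1/L$. In Section 3, the test (3.3) was used only through two facts: it holds when $\gamma_n\le1/L$, and it implies this descent inequality. The choice of $t$ and $\tau_1$ was used only through $U(x_1)\le F_1$, $\tau_1\ge1/L$ and $s_1\ge\frac12$.

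In (ii), the descent test at $x_0$ holds for small steps. It fails for large steps because $U$ is bounded below. A suitable $t$ is therefore found by finitely many halvings or doublings. Then $2t>1/L$ and $s_1=\frac12$, so both proofs apply.

In (i), relation (3.8) holds for every $n$, with $m=0$, $y_0=x_0$ and $\gamma_0=\tau_0=1/L$ up to the first acceptance. As in Claim 2 of Theorem 3.1, inequality (3.2) and the descent inequality are then automatic. By (3.7), each acceptance raises $s_n$ by at least $1/\sqrt2$. Since $s_1=1/\sqrt2$, pairing releases with activations gives $s_n\ge n/\sqrt2$, and the stated bound follows. The relations (3.6) remain valid, so the proof of Theorem 3.2 applies unchanged. □

The method in (i) uses at most $n$ gradients and needs no function values. For comparison, Drori [7] proved that in dimension at least $n+1$, every deterministic method making $n$ first-order oracle calls has worst-case error at least $LR^2/(2\theta_n^2)$, for an explicit sequence with $\sqrt2\,\theta_n=n+O(\log n)$. The method in (ii) needs an initial search and one additional function value per iteration.

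## 5 Examples

The first example shows that (D4) cannot simply be deleted from the theorems of [9].

**Example 5.1** Let $N=1$, $H_1=H_2=H=\mathbb R$, $C_1=Q_1=\{0\}$, $A_1=B_1=0$ and $b_1=2$. Then $U(x)=\frac12(\|x\|^2+4)$ and $S=\{0\}$. With $\rho_n=\zeta_n=1$, iteration (1.1) becomes
$$x_{n+1}=-\frac{3x_n}{1+\|x_n\|^2}.$$
If $\|x_0\|^2=2$, the iterates alternate between $x_0$ and $-x_0$.

The viscosity algorithm of [9] with $h\equiv0$ multiplies the right side by a positive factor tending to $1$. Its iterates never vanish when $x_0\ne0$. They cannot tend to $0$ either, since $\|x_{n+1}\|/\|x_n\|$ would then tend to $3$.

The second example shows that the leading constant in (3.5) is sharp for the SSEP itself. It adapts the standard chain construction behind lower bounds such as [7], using two reflected sets as in [5, Remark 5.4].

**Example 5.2** For every $n\ge1$ there is a finite-dimensional SSEP with $N=2$ and $S\ne\emptyset$ that has the following property. If $x_0=0$ and
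$$u_k\in x_0+\operatorname{span}\{\nabla U(u_j):j<k\}\qquad(0\le k\le n),$$
then
$$U(u_n)-U_*\ge\frac{L\operatorname{dist}(x_0,S)^2}{\big(n+3+\log(n+1)\big)^2}.\tag{5.1}$$

To construct it, put
$$M^2=2n+2,\qquad\delta_j=\frac1{j+1},\qquad\ell_j=\sqrt{\frac{\delta_j-\delta_{j+1}}{1+M^{-2}}},$$
with $M>0$. For $\eta=(\eta_0,\dots,\eta_n)\in\mathbb R^{n+1}$, define
$$\varphi(\eta)=\max\Big\{0,\max_{0\le j\le n}(\delta_j-\ell_j\eta_j)\Big\},\qquad\psi(\eta)=M+\frac{\varphi(\eta)}M.$$
Take $H_1=\mathbb R^{n+1}\times\mathbb R$, $H_2=H=Q_1=Q_2=\mathbb R$, $A_i=B_i=0$, $b_i=0$, and
$$C_1=\{(\eta,\omega):\omega\ge\psi(\eta)\},\qquad C_2=\{(\eta,\omega):-\omega\ge\psi(\eta)\}.$$
Then $L=2$. Since $\psi\ge M$, we have $U\ge M^2$.

Identify $\xi\in\mathbb R^{n+1}$ with $((\xi,0),0)\in\mathbb H$. By symmetry,
$$U(\xi)=\min_\eta\big\{\|\eta-\xi\|^2+\psi(\eta)^2\big\},\qquad\nabla U(\xi)=2\big(\xi-\eta(\xi)\big),$$
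where $\eta(\xi)$ is the minimizer. The value $M^2$ is attained at $\xi=(\delta_j/\ell_j)_{j=0}^n$. Hence $U_*=M^2$ and
$$\operatorname{dist}(0,S)^2\le(1+M^{-2})\sum_{j=0}^n\frac{j+2}{j+1}\le n+3+\log(n+1).\tag{5.2}$$

Let $V_k=\{\xi\in\mathbb R^{n+1}:\xi_j=0\text{ for }j\ge k\}$. We show that $\nabla U(V_k)\subseteq V_{k+1}$ for $k<n$. Let $\xi\in V_k$ and $\eta=\eta(\xi)$. The optimality condition gives
$$\eta_j-\xi_j=\frac{\psi(\eta)}M\lambda_j\ell_j,$$
where $\lambda_j\in[0,1]$, and $\lambda_j>0$ only if $\varphi(\eta)=\delta_j-\ell_j\eta_j$. If $\lambda_j>0$ for some $j>k$, then $\eta_j>0$ and so $\varphi(\eta)<\delta_{k+1}\le1$. It follows that $\eta_k\le(1+M^{-2})\ell_k$. But then
$$\varphi(\eta)\ge\delta_k-\ell_k\eta_k\ge\delta_{k+1},$$
a contradiction. Thus $\eta\in V_{k+1}$, as required.

By induction, $u_n\in V_n$. Since $\psi^2\ge M^2+2\varphi$,
$$U(u_n)-U_*\ge\min_{\eta_n\in\mathbb R}\big\{\eta_n^2+2(\delta_n-\ell_n\eta_n)\big\}=2\delta_n-\ell_n^2\ge\delta_n+\delta_{n+1}\ge\frac L{n+2}.$$
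Together with (5.2), this proves (5.1).

**Remark 5.1** Algorithm 1 and iteration (1.1) both move in the span of the gradients they have evaluated. By (3.5) and (5.1), no method of this type can improve the worst-case guarantee of Algorithm 1 by more than $O(\log n)$ iterations, even if it knows $L$ and is not required to converge. The system in Example 5.2 is inconsistent, so we do not claim that the constant is optimal within the smaller class of problems satisfying (D4).

## References

1. Adly, S., Ho, V.T., Nguyen, H.N.: Accelerated inertial gradient algorithms with vanishing Tikhonov regularization. arXiv:2601.23035 (2026)
2. d'Aspremont, A., Scieur, D., Taylor, A.: Acceleration methods. Found. Trends Optim. **5**, 1–245 (2021)
3. Attouch, H., László, S.C.: Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. arXiv:2104.11987 (2021)
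4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
5. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)
6. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
7. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity **39**, 1–16 (2017)
8. Grimmer, B., Shu, K., Wang, A.L.: Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731 (2024)
9. Ha, N.S., Tuyen, T.M.: New algorithms for solving the split equality problems in Hilbert spaces. Acta Math. Vietnam. (2024). https://doi.org/10.1007/s40306-024-00552-6
10. Hallak, N.: Optimal acceleration from arbitrary first-order histories. arXiv:2612.28443 (2026)
11. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
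12. Karapetyants, M., László, S.C.: A Nesterov type algorithm with double Tikhonov regularization: fast convergence of the function values and strong convergence to the minimal norm solution. arXiv:2308.05056 (2023)
13. Kim, D., Fessler, J.A.: Optimized first-order methods for smooth convex minimization. Math. Program. **159**, 81–107 (2016)
14. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems **28**, 085004 (2012)
15. Luner, A., Grimmer, B.: A practical adaptive subgame perfect gradient method. arXiv:2510.21617 (2025)
16. Moudafi, A.: Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
17. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR **269**, 543–547 (1983)
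18. Park, C., Ryu, E.K.: Optimal first-order algorithms as a function of inequalities. J. Mach. Learn. Res. **25** (2024)
19. Reich, S., Tuyen, T.M., Ha, N.S.: A new optimization approach to solving split equality problems in Hilbert spaces. J. Global Optim. (2024)
20. Shehu, Y.: Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
21. Tuyen, T.M.: Regularization methods for the split equality problems in Hilbert spaces. Bull. Malays. Math. Sci. Soc. **46**, 44 (2023)
22. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. Preprint, arXiv:2612.10930 (2026)
23. Florea, M.I., Nesterov, Y.: An optimal lower bound for smooth convex functions. Found. Comput. Math. (2025)
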